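\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{ozn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\md}{\mathcal}
\newcommand{\ip}{\frac1{2\pi}\int_{-\pi}^{\pi}}

\begin{document}

\title{Limits of improvement in interpolating the integral over a gap for processes with periodically correlated increments observed with noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear estimation of the integral, over a gap of $N+1$ periods, of a real process with periodically correlated $d$th increments, from noisy observations outside the gap. The increment step equals the period. The increments and the noise are uncorrelated and have spectral densities. The projection estimate of Luz and Moklyachuk leaves out the observable increments that span the gap. We compare its mean square error $L_N$ with the least error $R_N$ of linear estimates that reproduce polynomial trends of degree less than $d$. The answer depends on the dimension $r$ of the space that contains the one-period paths. For $r=1$ the supremum of $\liminf_N L_N/R_N$ over all spectral densities equals $9$ if $d=1$, equals $100$ if $d=2$, and is infinite for every $d\ge3$, with or without the minimality condition. If $R_N$ and the variance of the integrated noise stay bounded, $L_N$ can still be as large as $N^{2d-\varepsilon}$ for $2\le r<\infty$, and as large as $N^{2d+2-\varepsilon}$ for $r=\infty$. For coordinatewise minimal processes with $r=\infty$ the ratio $L_N/R_N$ can be as large as $N^{2-\varepsilon}$. The exponents $2d$, $2d+2$ and $2$ are sharp.
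\end{abstract}

\section*{Introduction}

This article is about the accuracy with which one can recover the integral $A_N\xi=\int_0^{(N+1)T}\xi(t)\,dt$ of a process whose $d$th increments with step $T$ are periodically correlated with period $T$. The process is observed outside $[0,(N+1)T]$ together with a periodically correlated noise.

The interpolation theory of stationary sequences goes back to Kolmogorov \cite{Kol}; the vector case is treated by Rozanov \cite{Roz}. Yaglom \cite{Yag} developed the spectral theory of processes with stationary increments, and Gladyshev \cite{Gla} that of periodically correlated processes. Dubovets'ka and Moklyachuk \cite{DM} studied interpolation of the latter in continuous time. Luz and Moklyachuk considered noisy sequences with stationary increments \cite{LM16}, and then the continuous time model of this article \cite{LM23}.

The estimate of \cite{LM23} is a projection on the increments that lie entirely on one side of the gap. Some combinations of the remaining increments are also observable. For $d=1$, the difference of two values taken a whole number of periods apart, on opposite sides of the gap, is an example. It is classical that such combinations carry information. They enter the intrinsic kriging of Matheron \cite{Mat} and the interpolation of ARIMA series by Harvey and Pierse \cite{HP} and by Kohn and Ansley \cite{KA}. We ask how large the resulting improvement can be if it has to persist for all long gaps.

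We know of no earlier bounds for this quantity. The closest quantitative results concern the efficiency of estimates of a mean (Adenstedt \cite{Ade}; see the survey by Ginovyan \cite{Gin}) and the asymptotics of Christoffel functions (Danka and Totik \cite{DT}). They assume power-like behaviour of the density near the frequency of interest. For our problem, the analogous power-law computation gives the improvement factor $\binom{\alpha+2d-1}{d}^2$, where $0<\alpha<2$ is the memory exponent; see \eqref{power}. This suggests the universal constants
\[
\binom{2d+1}{d}^2=9,\ 100,\ 1225,\ \dots
\]
We prove that the first two are the exact constants, in the sense of the lower limit in $N$, for all real models of dimension one. No regularity of the densities is assumed. For $d\ge3$ no finite constant exists. In higher dimension the improvement can be a power of $N$, and we find the sharp exponents. The largest one requires infinite dimension, so it is specific to continuous time.

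Section \ref{s1} defines the two errors and introduces a differential system that computes their ratio. The transformation $h\mapsto(\int h)^2/h$ used there is a classical one from Krein's theory of strings; see Dym and McKean \cite{DMc}. The link between such systems and polynomials orthogonal on the circle is also known; see Makarov and Poltoratski \cite{MP} and \cite[Theorem 3.10]{PZ}. Section \ref{s2} treats dimension one (Theorem \ref{T1}). Its main new steps are a differential inequality for $d=2$ and a self-similar construction for $d\ge3$. Section \ref{s3} treats higher dimensions (Theorem \ref{T2}).

\section{Preliminary results}\label{s1}

\subsection{Generated sequences and the two interpolation errors}

All processes are real and centred. For a process $x(t)$ put $x_j(u)=x(jT+u)$, $u\in[0,T)$, and $\nabla x_j=x_j-x_{j-1}$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L_2[0,T)$, so that $A_Nx=\sum_{j=0}^N\langle x_j,1\rangle$.

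\begin{ozn}
A model of order $d\ge1$ is a pair of mean square continuous processes $\xi,\eta$ such that $\nabla^d\xi_j$ and $\eta_j$ are mutually uncorrelated stationary $L_2[0,T)$-valued sequences with spectral densities. Its dimension $r$ is the dimension of the smallest closed subspace $\md V\subset L_2[0,T)$ that almost surely contains all $\xi_j$ and $\eta_j$.
\end{ozn}

Dimension one corresponds to scalar sequences with stationary increments, and finite dimension to the periodic models of discrete time. Put $\zeta=\xi+\eta$ and $Y_j=\nabla^d\zeta_j$. Let $F(\theta)$ be the spectral density of $Y_j$ with respect to $d\theta/2\pi$, regarded as an operator on the complexification of $\md V$. In the notation of \cite{LM23}, $F=|1-e^{i\theta}|^{2d}\theta^{-2d}(f+\theta^{2d}g)$, and we are taking $a(t)\equiv1$ and $\tau=1$.

\begin{ozn}
A model is (coordinatewise) minimal if $\md V$ has an orthonormal basis $\{e_m\}$ such that none of the variables $\langle Y_j,e_m\rangle$ belongs to the closed linear span of the others.
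\end{ozn}

For $r<\infty$ this is equivalent to $\int\mathrm{Tr}\,F^{-1}d\theta<\infty$ \cite{Roz}, which is the condition of \cite{LM23} read on $\md V$. For $r=\infty$ the trace condition cannot hold, since $F(\theta)$ is a trace class operator. The projections below are defined in all cases.

Put
\[
b_j=\binom{N+d-j}{d},\qquad B_N\zeta=\sum_{j=0}^{N+d}b_j\langle Y_j,1\rangle,\qquad H_N=B_N\zeta-A_N\eta .
\]
In a finite sum $\sum_j\langle Y_j,v_j\rangle$ the coefficient of $\zeta_j$ is $\sum_{l=0}^d(-1)^l\binom dl v_{j+l}$. It follows that $A_N\xi-H_N$ depends only on the observed values $\zeta_{-d},\dots,\zeta_{-1}$, so it suffices to estimate $H_N$. It also follows that such a sum involves none of the missing values $\zeta_0,\dots,\zeta_N$ exactly when $v_j$ is a polynomial in $j$ of degree less than $d$ for $0\le j\le N+d$.

Let $\md O_N$ be the closure of the set of these observable sums. Let $\md M_N\subset\md O_N$ be the closure of those with $v_0=\dots=v_{N+d}=0$. Define
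\[
L_N=\mathrm{dist}^2(H_N,\md M_N),\qquad R_N=\mathrm{dist}^2(H_N,\md O_N).
\]
Then $L_N$ is the error of the projection estimate of \cite{LM23}. A finite linear form annihilates the polynomials of degree less than $d$ exactly when it is a combination of $d$th differences. Hence $R_N$ is the infimum of the errors of all finite linear estimates whose error does not change when such a polynomial, with coefficients in $L_2[0,T)$, is added to $\xi_j$. We put $L_N/R_N=1$ if both errors vanish.

The covariances of a scalar stationary sequence $y_j$ with a spectral density tend to zero. Therefore
\begin{equation}\label{var}
\E\Big(\sum_{j=0}^{N+d}w_jy_j\Big)^2=o(N^{2k+2})\quad\text{if }\max_j|w_j|=O(N^k).
\end{equation}
Let $\nu_N=\E(A_N\eta)^2$, and let $L_N^0$, $R_N^0$ be the squared distances from $B_N\zeta$ to $\md M_N$ and $\md O_N$. Then
\begin{equation}\label{noise}
\Big|\sqrt{L_N}-\sqrt{L_N^0}\Big|\le\sqrt{\nu_N},\qquad
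\Big|\sqrt{R_N}-\sqrt{R_N^0}\Big|\le\sqrt{\nu_N},\qquad \nu_N=o(N^2).
\end{equation}

\subsection{A differential system generated by a weight}

A \emph{weight} is a positive function $h$ on $(0,\infty)$ such that $h$ and $1/h$ are integrable on every interval $(0,t)$. Consider the system
\begin{equation}\label{sys}
\Phi'=s\Psi/h,\qquad\Psi'=sh\Phi,\qquad\Phi(0,s)=1,\quad\Psi(0,s)=0,
\end{equation}
where primes denote derivatives in $t$. Its solution consists of an even power series $\Phi$ and an odd power series $\Psi$ in $s$, whose coefficients are iterated integrals of $h$ and $1/h$. Put
\[
P(t,s)=e^{ts}\big(h^{1/2}\Phi+h^{-1/2}\Psi\big)=\sum_{j\ge0}P_j(t)s^j,\qquad
G(t)=\Big(\int_0^tP_iP_j\Big)_{i,j=0}^d .
\]
Differentiation in $t$ verifies that $\int_0^tP(x,s)P(x,v)\,dx=e^{t(s+v)}\md K_t(s,v)$, where
\begin{equation}\label{CD}
\md K_t(s,v)=\frac{\Phi(s)\Psi(v)+\Psi(s)\Phi(v)}{s+v}
=\int_0^t\Big(h\Phi(s)\Phi(v)+\frac{\Psi(s)\Psi(v)}h\Big).
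\end{equation}
Starting from $h_0=h$, define
\[
K_j=\int_0^th_j,\qquad h_{j+1}=\frac{K_j^2}{h_j},\qquad p_j=\frac{h_j}{K_j},\qquad c_j=\int_0^t\frac1{p_{j+1}} .
\]
Thus $p_j=(\log K_j)'$ and $p_jp_{j+1}=K_j/K_{j+1}$.

\begin{lema}\label{chol}
These functions are finite. There are even series $\Phi_{j+1}=1+c_js^2+\cdots$ such that $G=\sum_{j=0}^dK_j\vec g_j\vec g_j^{\top}$, where $\vec g_j$ is the vector of the coefficients of $s^0,\dots,s^d$ in $s^je^{ts}\Phi_{j+1}$. In particular $\det G=K_0\cdots K_d$ and $(G^{-1})_{dd}=1/K_d$.
\end{lema}

\begin{proof}
Let $(\Phi_0,\Psi_0)=(\Phi,\Psi)$. Suppose that $h_j$ is integrable near zero and that $(\Phi_j,\Psi_j)$ solves \eqref{sys} for $h_j$, with coefficients continuous at $t=0$. The coefficient of $s^2$ in $\Phi_j$ is $\int_0^tK_j/h_j$. So this integral is finite, and so is $K_{j+1}$. Put
\[
\Phi_{j+1}=\frac{\Psi_j}{sK_j}=\frac1{K_j}\int_0^th_j\Phi_j,\qquad
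\Psi_{j+1}=\frac{K_j(\Phi_j-\Phi_{j+1})}{s}.
\]
These series tend to $1$ and $0$ as $t\to0$. Moreover,
\[
\Phi_{j+1}'=p_j(\Phi_j-\Phi_{j+1})=s\Psi_{j+1}/h_{j+1},\qquad
\Psi_{j+1}'=K_j\Psi_j/h_j=sh_{j+1}\Phi_{j+1}.
\]
This completes the induction step. Let $\md K^{(j)}$ be the quotient in \eqref{CD} formed from $(\Phi_j,\Psi_j)$. Substituting $\Psi_j=sK_j\Phi_{j+1}$ and $\Phi_j=\Phi_{j+1}+s\Psi_{j+1}/K_j$ gives
\[
\md K^{(j)}(s,v)=K_j\Phi_{j+1}(s)\Phi_{j+1}(v)+sv\,\md K^{(j+1)}(s,v).
\]
Iteration yields the formula for $G$. The matrix with columns $\vec g_j$ is lower triangular with unit diagonal, which gives the last assertion.
\end{proof}

The ratio of the two errors will be described by $\rho_d(t)=G_{dd}(t)/K_d(t)$. By Lemma \ref{chol},
\begin{align}
\rho_1&=1+t^2p_0p_1,\label{r1}\\
\rho_2&=1+p_1p_2\big(t^2+(t^2/2+c_0)^2p_0p_1\big),\label{r2}\\
\rho_d&\ge\frac{(t^2/2+c_{d-2})^2K_{d-2}}{K_d}+\frac{t^2c_{d-3}^2K_{d-3}}{K_d},\qquad d\ge3.\label{r3}
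\end{align}
We shall use two further properties.

\emph{Scaling.} Replacing $h(t)$ by $ch(qt)$ replaces $P(t,s)$ by $\sqrt cP(qt,s/q)$, and hence $\rho_d(t)$ by $\rho_d(qt)$.

\emph{Continuity.} If weights and their reciprocals converge in $L_1(0,q)$ to $h$ and $1/h$, then the corresponding functions $\rho_d$ converge uniformly on $[1,q]$. Indeed, the iterated integrals converge uniformly, hence so does $G$ by \eqref{CD}, and $\rho_d=G_{dd}(G^{-1})_{dd}$.

For $h=t^{\alpha-1}$, $0<\alpha<2$, the function $P_j$ is a positive multiple of $t^{j+(\alpha-1)/2}$. So $G$ is a diagonally rescaled Cauchy matrix, and Cauchy's determinant formula gives
\begin{equation}\label{power}
\rho_d\equiv\prod_{j=0}^{d-1}\Big(\frac{\alpha+d+j}{d-j}\Big)^2=\binom{\alpha+2d-1}{d}^2 .
\end{equation}

\section{Interpolation errors in dimension one}\label{s2}

\subsection{Reduction to the differential system}

We recall four facts from \cite{Sim}. The orthonormal polynomials of a finite even measure $\mu$ with infinite support on the circle have real coefficients and satisfy
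\[
\varphi_{n+1}=\frac{z\varphi_n-a_n\varphi_n^*}{\sqrt{1-a_n^2}},\qquad
\varphi_{n+1}^*=\frac{\varphi_n^*-a_nz\varphi_n}{\sqrt{1-a_n^2}},
\]
where $\varphi_n^*(z)=z^n\varphi_n(1/z)$ and $-1<a_n<1$. Every such sequence $a_n$, with any $\varphi_0>0$, comes from such a measure (Verblunsky). If $\log\mu'$ is integrable, then $a_n\to0$ (Szeg\H o). Finally, the measures $d\theta/(2\pi|\varphi_n(e^{i\theta})|^2)$ converge weakly to $\mu$.

Associate with $\mu$ the weight $h(t)=\varphi_n(1)^2$, $n\le t<n+1$. Then
\begin{equation}\label{Pphi}
P(t,s)=e^{2(t-n)s}\varphi_n(e^{2s}),\qquad n\le t<n+1 .
\end{equation}
To see this, let $P^*=e^{ts}(h^{1/2}\Phi-h^{-1/2}\Psi)$. At $t=0$ we have $P=P^*=\varphi_0$. Between integers, $P'=2sP$ and $P^*$ is constant. At $t=n+1$ the weight is multiplied by $(1-a_n)/(1+a_n)$. This sends $(P,P^*)$ to $(P-a_nP^*,\,P^*-a_nP)/\sqrt{1-a_n^2}$, which is the recursion above.

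Consider a model of dimension one, with $Y_j=y_je$ and $\|e\|=1$. If $\langle e,1\rangle=0$, both errors vanish, so we assume $\langle e,1\rangle\ne0$. The polynomials $Q$ with $\int|Q(e^{i\theta})|^2F^{-1}d\theta<\infty$ form an ideal. If it is nonzero, it has a generator $Q_0$, which can be chosen real because $F$ is even. Let $m\ge0$ be the order of the zero of $Q_0$ at $1$.

\begin{lema}\label{transfer}
If the ideal is zero or $m\ge d$, then $L_N=R_N$ for all $N$. Otherwise let $h$ be the weight associated with $d\mu=|Q_0|^2F^{-1}d\theta/2\pi$. Then
\[
L_N/R_N=(1+o(1))\,\rho_{d-m}(t)\quad\text{as }N\to\infty,\text{ uniformly in }|t-N|\le1,
\]
and $K_j(t)=o(t^{2j+2m+2})$ for every $j\ge0$.
\end{lema}

\begin{proof}
\emph{Duality.} We use Kolmogorov's isomorphism between the closed span of $\{y_j\}$ and $L_2(F)$. If $U$ corresponds to $\upsilon$, the numbers $\E Uy_j$ are the Fourier coefficients of $\upsilon F$. Hence the elements $U\perp\md M_N$ of this span correspond one to one to the real polynomials of degree at most $N+d$ in the ideal, through
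\[
Q(z)=\sum_{i=0}^{N+d}\E(Uy_{N+d-i})z^i,\qquad \E U^2=\ip\frac{|Q|^2}F\,d\theta .
\]
Here $\E(UB_N\zeta)=\langle e,1\rangle Q^{(d)}(1)/d!$. Also, $U\perp\md O_N$ exactly when $Q$ has a zero of order at least $d$ at $1$. In the first two cases of the lemma this gives $\md O_N=\md M_N$.

Otherwise put $k=d-m\ge1$ and write $Q=Q_0S$, where $\deg S<n:=N+d+1-\deg Q_0$. Then $\E U^2=\int|S|^2d\mu$. The number $\E(UB_N\zeta)$ is the coefficient of $s^k$ in $\gamma(s)S(e^{2s})$, for a polynomial $\gamma$ which does not depend on $N$ and has $\gamma(0)\neq0$.

In the rest of the proof matrices are indexed by $0,\dots,k$. Let $D$ be the matrix of multiplication by $s$, and let $\widehat G_n$ be the coefficient matrix of $\sum_{l<n}\varphi_l(e^{2s})\varphi_l(e^{2v})$. Expanding $S$ in the basis $\varphi_l$, we obtain
\begin{equation}\label{LR0}
L_N^0=\big(\gamma(D)\widehat G_n\gamma(D)^{\top}\big)_{kk},\qquad
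R_N^0=\gamma(0)^2/(\widehat G_n^{-1})_{kk}.
\end{equation}
By \eqref{Pphi},
\begin{equation}\label{hatG}
\widehat G_n=\sum_{i,j=0}^k\kappa_{ij}D^iG(n)(D^{\top})^j,\qquad
\sum_{i,j\ge0}\kappa_{ij}s^iv^j=\frac{2(s+v)}{e^{2(s+v)}-1},\quad\kappa_{00}=1 .
\end{equation}

\emph{The terms containing $D$ are negligible.} Call a positive function $\psi$ slow if $\psi(t+x)/\psi(t)\to1$ as $t\to\infty$, uniformly for bounded $x$. Since $\log\mu'\ge2\log|Q_0|-F+\mathrm{const}$, we have $a_n\to0$, so $h$ is slow. If $h_j$ is slow, then $K_j(t)\ge(x+o(1))h_j(t)$ for every $x>0$. Hence $p_j\to0$, and $K_j$ and $h_{j+1}$ are slow. By induction $\det G$ is slow.

Write $G(t)=CC^{\top}$ with $C=C(t)$ lower triangular. Since $G$ increases and its determinant is slow,
\[
C^{-1}G(t+x)C^{-\top}\to I\quad\text{uniformly for bounded }x .
\]
By \eqref{CD} the matrix $e^{-tD}G(t)e^{-tD^{\top}}$ also increases, so $e^DG(t)e^{D^{\top}}\le G(t+1)$. Thus $C^{-1}e^DC$ has norm at most $1+o(1)$. It is triangular with unit diagonal, so it tends to $I$. Taking the logarithm, which is a finite series here, we get $C^{-1}DC\to0$.

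Now \eqref{hatG} gives $C^{-1}\widehat G_nC^{-\top}\to I$ when $t-n$ is bounded, and \eqref{LR0} gives
\[
L_N^0\sim\gamma(0)^2G_{kk}(t),\qquad R_N^0\sim\gamma(0)^2K_k(t).
\]

\emph{Noise and growth.} By the Cauchy--Schwarz inequality,
\[
t^2\le\int_t^{2t}h_1\int_t^{2t}\frac{h_0}{K_0^2}\le\frac{K_1(2t)}{K_0(t)} .
\]
Also $K_{j+1}/K_j=1/(p_jp_{j+1})\to\infty$. So $K_k(t)\ge ct^2$ for large $t$, and \eqref{noise} yields $L_N\sim L_N^0$ and $R_N\sim R_N^0$.

Finally, apply the matrix argument with any $j$ in place of $k$. It shows that $K_j(n)$ is asymptotic to the squared norm of the functional $S\mapsto2^jS^{(j)}(1)/j!$ on the polynomials of degree less than $n$ that vanish to order $j$ at $1$. On these polynomials the functional is a fixed multiple of
\[
\frac{Q^{(j+m)}(1)}{(j+m)!}=\E\Big(U\sum_{i=0}^{N+d}\binom i{j+m}y_{N+d-i}\Big).
\]
The growth bound now follows from \eqref{var}.
\end{proof}

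For example, a constant density $F$ gives $L_N/R_N\to\binom{2d}d^2$, by \eqref{power} with $\alpha=1$.

\subsection{Upper bounds for increments of the first and second order}

\begin{lema}\label{upper}
Let $h$ be a weight and let $m\ge0$.

(i) If $K_j(t)=o(t^{2j+2m+2})$ for $j=0,1$, then $\rho_1(t)<(2m+3)^2$ for arbitrarily large $t$.

(ii) If $K_j(t)=o(t^{2j+2})$ for $j=0,1,2$, then $\rho_2(t)<100$ for arbitrarily large $t$.
\end{lema}

\begin{proof}
(i) Suppose the contrary, and put $\kappa=4(m+1)(m+2)$. By \eqref{r1}, $t^2p_0p_1\ge\kappa$ for large $t$. The inequality of arithmetic and geometric means gives $(m+2)p_0+(m+1)p_1\ge\kappa/t$. Integrating, $K_0^{m+2}K_1^{m+1}\ge ct^{\kappa}$. By assumption this product is $o(t^{\kappa})$, a contradiction.

(ii) Suppose that $\rho_2\ge100$ for large $t$. Put $\Theta=t^2+2c_0$ and $\sigma=t^2/\Theta\in(0,1)$. By \eqref{r2},
\[
p_1p_2\,(p_0p_1+4\sigma/\Theta)\ge396/\Theta^2 .
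\]
Since $25\cdot11\cdot396=330^2$, it follows that
\[
25(p_0p_1+4\sigma/\Theta)+11p_1p_2\ge660/\Theta .
\]
Divide this by $p_1$. From $(p_1-5t/\Theta)^2\ge0$ we also have $p_1\ge10\sigma/t-25\sigma/(p_1\Theta)$. Together these give
\[
25p_0+24p_1+11p_2\ge\frac{240\sigma}t+\frac{660-700\sigma}{p_1\Theta}.
\]
The equation $\Theta'=2t+2/p_1$ can be written as
\[
\frac1{p_1\Theta}=\frac{1-\sigma}t-\frac{\sigma'}{2\sigma}.
\]
Substituting it, we arrive at
\[
\big(\log(K_0^{25}K_1^{24}K_2^{11})\big)'\ge\frac{212+700(\sigma-4/5)^2}{t}+(350\sigma-330\log\sigma)'.
\]
The function $350\sigma-330\log\sigma$ is positive. Hence $K_0^{25}K_1^{24}K_2^{11}\ge ct^{212}$. This contradicts the assumption, because $25\cdot2+24\cdot4+11\cdot6=212$.
\end{proof}

\subsection{Spectral densities generated by self-similar weights}

The next lemma turns weights into models. The summation by parts in its proof is the usual one for recursion coefficients of bounded variation; cf.\ \cite{Sim}.

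\begin{lema}\label{real}
Let $q>1$, $1<\alpha<2$ and $h(qt)=q^{\alpha-1}h(t)$, with $h$ and $1/h$ bounded on $[1,q]$. For every $d\ge1$ and $\varepsilon>0$ there is a minimal Gaussian model of order $d$ and dimension one, with a nonzero white noise sequence $\eta_j$ and with $F(\theta)\asymp|\theta|^{1-\alpha}$, such that
\[
\liminf_{N\to\infty}L_N/R_N\ge\min_{[1,q]}\rho_d-\varepsilon .
\]
\end{lema}

\begin{proof}
The function $t^{1-\alpha}h(t)$ is periodic in $\log t$. Mollifying it and using the continuity property, we may assume that $h$ is smooth. Choose $\mu$ so that its weight is $\tilde h(t)=h(n+1)$ for $n\le t<n+1$. This means that $\varphi_0^2=h(1)$ and
\[
a_n=\frac{h(n+1)-h(n+2)}{h(n+1)+h(n+2)} .
\]
Thus $\sup|a_n|<1$, $a_n=O((n+1)^{-1})$ and $a_{n+1}-a_n=O((n+1)^{-2})$. We estimate $\varphi_n(z)$ at $z=e^{i\theta}$, $0<|\theta|\le\pi$, with constants independent of $n$ and $\theta$.

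Take $s=i\theta/2$ in \eqref{sys} for $\tilde h$. Then $\Phi$ is real and $\Psi$ is imaginary, so $|P|^2=\tilde h\Phi^2+|\Psi|^2/\tilde h$. Since $\int_0^t\tilde h\le Ct\tilde h(t)$,
\[
|\Psi(t)|\le C|\theta|t\,\tilde h(t)\sup_{[0,t]}|\Phi|,\qquad
|\Phi(t)-1|\le C\theta^2t^2\sup_{[0,t]}|\Phi| .
\]
Hence, for a small fixed $\delta>0$, we have $|\varphi_n(z)|^2\asymp(n+1)^{\alpha-1}$ for $n\le n_0:=\lfloor\delta/|\theta|\rfloor$.

For larger $n$ use the unimodular numbers $u_n=z\varphi_n/\varphi_n^*$. The recursion gives
\[
\log\frac{|\varphi_{n+1}|}{|\varphi_n|}=-a_n\mathrm{Re}\,u_n+O(a_n^2),\qquad
u_{n+1}=z\frac{u_n-a_n}{1-a_nu_n}=zu_n+O(|a_n|).
\]
Summation by parts yields, for every $n\ge n_0$,
\[
(z-1)\sum_{l=n_0}^na_lu_l=\sum_{l=n_0}^na_l(u_{l+1}-u_l)+O\Big(\sum_{l\ge n_0}a_l^2\Big)=O\Big(\frac1{n_0+1}\Big).
\]
As $(n_0+1)|z-1|\ge2\delta/\pi$, the sums $\sum a_lu_l$ are bounded. Therefore $|\varphi_n(z)|^2\asymp|\theta|^{1-\alpha}$ for $n\ge n_0$.

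In particular the functions $|\varphi_n|^{-2}$ are uniformly bounded. Passing to the weak limit, we get $d\mu=d\theta/(2\pi F)$ with an even function $F\asymp|\theta|^{1-\alpha}$. It is integrable and bounded below by some $4^dc>0$.

Let $e(u)=\sqrt{2/T}\sin(\pi u/T)$. Take independent Gaussian sequences $\eta_j$ and $\nabla^d\xi_j$, both multiples of $e$, with densities $c$ and $F-c|1-e^{i\theta}|^{2d}$. Put $\xi_{-d}=\dots=\xi_{-1}=0$. The processes are mean square continuous because $e(0)=e(T)=0$. The model is minimal, and $Q_0=1$.

By Lemma \ref{transfer}, $L_N/R_N$ is asymptotic to $\rho_d(N)$ computed for $\tilde h$. The weights $q^{-l(\alpha-1)}\tilde h(q^lt)$ and their reciprocals converge in $L_1(0,q)$ to $h$ and $1/h$ as $l\to\infty$, by dominated convergence. Scaling and continuity complete the proof.
\end{proof}

\subsection{A weight for increments of the third and higher orders}

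We now construct a self-similar weight for which at least one of the two terms in \eqref{r3} is large at every time. In each period, $K_{d-3}$ and $K_{d-1}$ rise sharply on a very short interval. The second term of \eqref{r3} is then large for long enough to let the first one recover.

\begin{lema}\label{constr}
For every $d\ge3$ and $\beta\ge4$ there is a weight satisfying the assumptions of Lemma \ref{real} such that $\rho_d\ge\beta^2/44$ on $[1,q]$.
\end{lema}

\begin{proof}
We take $\lambda$ large. All limits are as $\lambda\to\infty$ with $d$ and $\beta$ fixed. Put
\[
u=\lambda^{\beta-3},\quad q=\lambda^2u,\quad M=\lambda^2u^2,\quad\Lambda=\lambda q^{2d-6},\quad t_1=1+1/M,
\]
and
\[
g(t)=\begin{cases}M^{-2},&1\le t<t_1,\\ \Lambda t\max(1,t/u)^{\beta-2},&t_1\le t<q.\end{cases}
\]
Then
\[
\Omega:=1+\int_1^qg\sim\frac{\Lambda q^2M}{\beta}=\frac{q^{2d-2}}{\beta\lambda}.
\]
Extend $g$ to $(0,\infty)$ by $g(qt)=\Omega q^{-1}g(t)$. Define $\alpha$ by $\Omega=q^{\alpha+2d-4}$. Then $\alpha\to2-1/(\beta-1)$, so $1<\alpha<2$.

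Set $h_{d-2}=g$. For $j=d-3,\dots,0$ put $K_j=1/\int_t^\infty h_{j+1}^{-1}$ and $h_j=K_j'$. Inductively $h_j(qt)=q^{\alpha+2j-1}h_j(t)$ and $h_j\asymp t^{\alpha+2j-1}$. So the integrals converge, $K_j(0+)=0$ and $h_{j+1}=K_j^2/h_j$. Thus $h=h_0$ is a weight of the required kind, and it generates these $h_j$.

Write $J_i=K_{d-3+i}$ for $0\le i\le3$. We have $J_i(qt)=\Omega q^{2i-2}J_i(t)$ and
\[
\Big(\frac1{J_0}\Big)'=-\frac1g,\quad J_1'=g,\quad J_2'=\frac{J_1^2}g,\quad J_3'=\frac{J_2^2g}{J_1^2},\quad
c_{d-3}'=\frac{J_1}g,\quad c_{d-2}'=\frac{J_2g}{J_1^2}.
\]
The definition of $\Omega$ gives $J_1(1)=1$, and so $J_1(t_1)=1+M^{-3}$. Further,
\[
\int_1^{t_1}\frac1g=M,\qquad\int_{t_1}^q\frac1g\le\frac{\log q}{\Lambda}=o(1).
\]
Hence $1/J_0(q)=(M+o(1))/(\Omega q^{-2}-1)\sim\beta/\Lambda$, and
\begin{equation}\label{jump}
J_0(t_1)\to\infty,\qquad J_2(t_1)\ge M .
\end{equation}

\emph{Bounds for $J_2$ and $J_3$.} Put $\omega(t)=u^2+t^2/\beta\le(M+t^2)/\beta$ and $I(t)=\int_{t_1}^tg$. We have $I/g\le t/2$ on $[t_1,u]$, and $I/g\le(u/2)(u/t)^{\beta-1}+t/\beta$ on $[u,q)$. Hence $2\int_{t_1}^tI/g\le\omega(t)$. Using $J_1^2\le2J_1(t_1)^2+2I^2$ on $[t_1,q]$, we get
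\[
J_2(t)-J_2(1)\le M+o(1)+J_1(t)\omega(t),\qquad1\le t\le q .
\]
At $t=q$ the left side is $(\Omega q^2-1)J_2(1)$, while $J_1(q)=\Omega$ and $\omega(q)\sim q^2/\beta$. So $J_2(1)\le1$, and $J_2\le2M+J_1\omega$ on $[1,q]$. Consequently
\[
J_3(t)-J_3(1)\le8M^2\big(1-1/J_1(t)\big)+2\omega(t)^2\big(J_1(t)-1\big).
\]
At $t=q$ the left side is $(\Omega q^4-1)J_3(1)$, so $J_3(1)\le2/\beta^2+o(1)$. We conclude that
\begin{equation}\label{J3}
J_3(t_1)\le3/\beta^2,\qquad J_3\le9M^2+2\omega^2J_1\quad\text{on }[1,q].
\end{equation}

\emph{Case 1: $1\le t\le t_1$.} By \eqref{J3}, the first term of \eqref{r3} is at least $\beta^2/12$.

\emph{Case 2: $t_1\le t\le q$ and $J_1(t)<\beta^2$.} Since $J_1(2)\to\infty$, we have $t\le2$. Thus $\omega\le2M/\beta$ and $J_3\le17M^2$. From $J_2'=J_1c_{d-3}'$ we get $c_{d-3}\ge J_2/J_1\ge M/\beta^2$. The second term of \eqref{r3} is therefore at least $J_0(t_1)/(17\beta^4)$, which tends to infinity by \eqref{jump}.

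\emph{Case 3: $t_1\le t\le q$ and $J_1(t)\ge\beta^2$.} By \eqref{jump},
\[
c_{d-2}(t)\ge M\big(1/J_1(t_1)-1/J_1(t)\big)\ge M/2 .
\]
By \eqref{J3}, $J_3/J_1\le11(M+t^2)^2/\beta^2$. So the first term of \eqref{r3} is at least $\beta^2/44$.
\end{proof}

We collect the results of this section in one statement.

\begin{thm}\label{T1}
Let $C_d$ be the supremum of $\liminf_{N\to\infty}L_N/R_N$ over all models of order $d$ and dimension one. Then
\[
C_1=9,\qquad C_2=100,\qquad C_d=\infty\quad\text{for every }d\ge3 .
\]
The suprema are the same over minimal Gaussian models with a nonzero white noise sequence and with $F(\theta)\asymp|\theta|^{1-\alpha}$ for some $1<\alpha<2$.
\end{thm}

\begin{proof}
By Lemma \ref{transfer}, for the upper bounds we may assume that the ideal is nonzero and $m<d$. Lemmas \ref{transfer} and \ref{upper} then bound the lower limit by $9$ if $d=1$, by $25$ if $(d,m)=(2,1)$, and by $100$ if $(d,m)=(2,0)$. Lemma \ref{real} and \eqref{power}, with $\alpha\uparrow2$, give $C_1\ge9$ and $C_2\ge100$. Lemmas \ref{real} and \ref{constr}, with $\beta\to\infty$, give $C_d=\infty$ for $d\ge3$.
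\end{proof}

\section{Interpolation errors in higher dimensions}\label{s3}

With two or more coordinates, an increment of one coordinate across the gap may reveal the sum of another coordinate over the gap. The improvement is then no longer measured by a constant.

\subsection{Upper bounds}

\begin{lema}\label{upper2}
In every model $L_N=o(N^{2d+2})$. If $r<\infty$, then $L_N=o(N^{2d})(1+R_N+\nu_N)$. If the model is minimal, then $L_N=o(N^2)R_N$.
\end{lema}

\begin{proof}
The first assertion follows from $L_N\le\E H_N^2$ and \eqref{var}.

Let $r<\infty$. By stationarity, in computing $L_N^0$ and $R_N^0$ we may move the block $0,\dots,N+d$ to $-N-d,\dots,0$. Let $\md E_N$ consist of the elements of the closed span of all $\langle Y_j,v\rangle$ that are uncorrelated with the $Y_j$ outside this block. These spaces increase with $N$. On their union define
\[
\ell(U)=\sum_{i\ge0}\binom id\langle\E UY_{-i},1\rangle,\qquad
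\md JU=\Big(\sum_{i\ge0}\binom ik\E UY_{-i}\Big)_{k=0}^{d-1}\in\md V^d .
\]
Then $\sqrt{L_N^0}$ is the norm of $\ell$ on $\md E_N$, and $\sqrt{R_N^0}$ is its norm on $\md E_N\cap\ker\md J$. By \eqref{var}, the norm of $\md J$ on $\md E_N$ is $o(N^d)$.

Since $\md V^d$ is finite dimensional, the images $\md J\md E_N$ are constant from some $N_0$ on. So for $N\ge N_0$ and a unit vector $U\in\md E_N$ there is $U'\in\md E_{N_0}$ with $\md JU'=\md JU$ and $\|U'\|\le C\|\md JU\|=o(N^d)$. Hence, uniformly in $U$,
\[
|\ell(U)|\le\sqrt{R_N^0}\,\|U-U'\|+\sqrt{L_{N_0}^0}\,\|U'\|=o(N^d)\Big(1+\sqrt{R_N^0}\Big).
\]
Together with \eqref{noise} this proves the second assertion.

Now let the model be minimal. If $\langle e_m,1\rangle=0$ for all $m$, then $L_N=0$. Otherwise fix $m$ with $\langle e_m,1\rangle\neq0$. There are variables $U_j$, all of the same norm, with $\E(U_j\langle Y_i,e_l\rangle)=\delta_{ij}\delta_{lm}$. Put $n=\lfloor N/d\rfloor$ and $U=\sum_{k=0}^d(-1)^k\binom dkU_{kn}$. Then $U\perp\md O_N$, the norm of $U$ is bounded, and $\E(UB_N\zeta)=\langle e_m,1\rangle n^d$. So $R_N^0\ge cN^{2d}$ for large $N$. By \eqref{noise} the same holds for $R_N$, and the first assertion completes the proof.
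\end{proof}

\subsection{Processes that approach the bounds}

Fix $0<\varepsilon<1$. Use the orthonormal functions
\[
e_0(u)=\sqrt{2/T}\sin(\pi u/T),\qquad e_m(u)=\sqrt{2/T}\sin(2\pi mu/T),\quad1\le m<r,
\]
and write $x_j^m=\langle x_j,e_m\rangle$. Only $e_0$ has a nonzero integral. We omit this constant factor, so that $A_Nx=\sum_{j=0}^Nx_j^0$.

Take independent stationary Gaussian sequences $z^m$ with densities $F_m$ and, independently of them, independent standard Gaussian white noises $\epsilon^m$. Put $\xi_{-d}=\dots=\xi_{-1}=0$ and
\[
\nabla^d\xi^0=\sum_{1\le m<r}\nabla z^m,\quad\eta^0=\nabla\epsilon^0,\qquad
\nabla^d\xi^m=4^{-m}z^m,\quad\eta^m=8^{-m}\epsilon^m\quad(m\ge1).
\]
We consider three models.

(a) $r=\infty$ and $F_m(\theta)=2^{(3-\varepsilon)m}(1+2^m|\theta|)^{-4}$.

(b) $2\le r<\infty$ and $F_m(\theta)=|\theta|^{\varepsilon-1}$.

(c) Model (a) with $8^{-m}v^m$ added to $\nabla^d\xi^m$ for every $m\ge0$. Here $v^m$ are further independent stationary Gaussian sequences with density $|\theta|^{1-\varepsilon}$.

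In (a) and (c) the variance of $\nabla z_j^m$ is $O(2^{-\varepsilon m})$, and that of $4^{-m}z_j^m$ is $O(4^{-m})$. So all series converge in mean square, uniformly in $u$. The processes are mean square continuous, since each $e_m$ vanishes at $0$ and $T$. In all three models $\nu_N$ is constant. Model (c) is minimal: since $|\theta|^{\varepsilon-1}$ is integrable, for each $j$ the span of $v^m$ contains a variable correlated with $v_j^m$ and with no other $v_i^m$.

\emph{Lower bound for $L_N$.} Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$. Put $q_j=\psi(j/N)$ and $Q(\theta)=\sum_jq_je^{ij\theta}$. Summation by parts gives $|Q(\theta)|\le CN(1+N|\theta|)^{-4}$ on $[-\pi,\pi]$. In (a) and (c) choose $m$ with $2^m\le N<2^{m+1}$; in (b) take $m=1$. The span of $z^m$ contains a variable $U$ with $\E Uz_j^m=q_j$ for all $j$, and
\[
\E U^2=\ip\frac{|Q|^2}{F_m}\,d\theta=
\begin{cases}O(N^{\varepsilon-2})&\text{in (a) and (c)},\\ O(N^{\varepsilon})&\text{in (b)}.\end{cases}
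\]
The sequences $q_j$ and $q_j-q_{j-1}$ vanish outside $[0,N+d]$, so $U\perp\md M_N$. For large $N$,
\[
\E UH_N=\sum_jb_j(q_j-q_{j-1})=\sum_{j=0}^{N}\binom{N+d-1-j}{d-1}q_j\ge cN^d .
\]
Therefore $L_N\ge cN^{2d+2-\varepsilon}$ in (a) and (c), and $L_N\ge cN^{2d-\varepsilon}$ in (b).

\emph{Upper bound for $R_N$.} Let $W(x)=\sum_j\gamma_j\nabla^dx_j=\sum_jw_jx_j$ be a finite linear form on scalar sequences, with $w_j=1$ for $0\le j\le N+1$. For a finite $k<r$ put
\[
W_k(x)=W\Big(x^0-\sum_{m=1}^k4^m\nabla x^m\Big).
\]
The coefficient of $x_j^m$ in $W(\nabla x^m)$ is $w_j-w_{j+1}$, which vanishes for $0\le j\le N$. Hence $B_N\zeta-W_k(\zeta)\in\md O_N$, and
\[
R_N\le\E W_k(\xi)^2+\E\big(W_k(\eta)-A_N\eta\big)^2
\le\E W_k(\xi)^2+C\Big(1+\sum_{j\notin[0,N+1]}w_j^2\Big).
\]
Here we used that the densities of $\eta^0$ and $\sum_{m=1}^k4^m\eta^m$ are bounded uniformly in $k$.

In (a) and (b) we have $W_k(\xi)=\sum_j\gamma_j\sum_{m>k}\nabla z_j^m$. In (a) this tends to zero in mean square as $k\to\infty$, and in (b) it vanishes for $k=r-1$. The only remaining constraint on the $w_j$ is that their moments of orders $0,\dots,d-1$ vanish. This can be achieved with $w_j=0$ for $j>N+1$ and $\sum_{j<0}w_j^2\le1$, because the least eigenvalue of the Gram matrix of $1,j,\dots,j^{d-1}$ on $\{-n,\dots,-1\}$ tends to infinity with $n$. Thus $R_N=O(1)$.

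In (c) take $\gamma_j=(-j)^d\chi(j/n)/d!$, where $n=N+d+1$ and $\chi$ is smooth, compactly supported and equal to $1$ on $[0,1]$. Then $w_j=1$ on $[0,N+1]$, the $w_j$ are uniformly bounded, and only $O(N)$ of them are nonzero. The additional term in $W_k(\xi)$ is
\[
\sum_j\gamma_j\Big(v_j^0-\sum_{m=1}^k2^{-m}\nabla v_j^m\Big).
\]
The sequence in parentheses has density at most $C|\theta|^{1-\varepsilon}$, and $|\sum_j\gamma_je^{ij\theta}|\le Cn^{d+1}(1+n|\theta|)^{-4}$. So this term has variance $O(N^{2d+\varepsilon})$. Letting $k\to\infty$ gives $R_N=O(N^{2d+\varepsilon})$.

These estimates, with $\varepsilon/2$ in place of $\varepsilon$ in (c), and Lemma \ref{upper2} prove our second theorem.

\begin{thm}\label{T2}
Let $d\ge1$ and $0<\varepsilon<1$. All models below have order $d$, and the lower bounds hold with some $c>0$ for all large $N$.

(a) Every model has $L_N=o(N^{2d+2})$. There is a Gaussian model of infinite dimension with $R_N+\nu_N=O(1)$ and $L_N\ge cN^{2d+2-\varepsilon}$.

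(b) Every model of finite dimension has $L_N=o(N^{2d})(1+R_N+\nu_N)$. In each finite dimension $r\ge2$ there is a Gaussian model with $R_N+\nu_N=O(1)$ and $L_N\ge cN^{2d-\varepsilon}$.

(c) Every minimal model has $L_N=o(N^2)R_N$. There is a minimal Gaussian model of infinite dimension with $L_N/R_N\ge cN^{2-\varepsilon}$.
\end{thm}

\section{Conclusions}

We have determined how far the projection estimate of the integral over a gap can be improved by using all observable increments. In dimension one, the largest improvement that can persist for all long gaps is a factor approaching $9$ for first increments and $100$ for second increments. Power weights are extremal in both cases. From the third order on they are no longer extremal, and the factor can be arbitrarily large even when the density is comparable to a power.

In higher dimension the error of the projection estimate can grow polynomially while the least error and the variance of the integrated noise stay bounded. The sharp exponent is $2d$ in finite dimension and $2d+2$ in infinite dimension. Such models cannot be minimal, as the proof of Lemma \ref{upper2} shows. Under minimality the sharp exponent for the ratio is $2$.

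We have not determined the largest ratio for minimal models of a fixed finite dimension $r\ge2$. We have also not treated general weight functions $a(t)$, or minimax errors over classes of densities.

\end{document}
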